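\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{con}{Condition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\begin{document}

\title{Sharp uniqueness classes for finite horizon risk-sensitive continuous-time Markov decision processes under a single drift condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study the optimality equation of a finite horizon risk-sensitive continuous-time Markov decision process with a Borel state space and a drift function $V$. The cost rate is bounded above by a multiple of $\gamma(V)$. The jump intensity and the deviation of the cost rate from a function of the state are of order $\sigma(V)$. Here $\gamma,\sigma\ge1$ are continuous and nondecreasing, and $\gamma$ is unbounded. Given any function $F$ with $0<F(v)\le v$, put $v_k=\sup\{v\ge 1:F(v)\ge e^{-k}v\}$. We prove that the equation has at most one solution of order $F(V)$ in every such model if and only if
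\[
\sum_{k\ge1}\left(\frac1{\gamma(v_k)}+\frac1{\sqrt k\,\sigma(v_k)}\right)=\infty .
\]
If in addition the usual compactness-continuity condition holds and the value function is of order $F(V)$, then the value function is this solution, and a deterministic Markov optimal policy exists. The result contains and sharpens the main theorem of Guo, Liu and Zhang (2019).

\section{Introduction}

Risk-sensitive continuous-time Markov decision processes (CTMDPs) on a finite horizon $[0,T]$ were treated in \cite{GS} for bounded rates, and in \cite{Wei} for unbounded transition rates and a bounded cost rate. Guo, Liu and Zhang \cite{GLZ} allowed both rates to be unbounded. In the notation of Section 2, their growth hypotheses are that, for some functions $V_0,V_1\ge1$ and positive constants $\rho,M,\rho_1,M_1$,
\begin{gather}
\int_S V_0(y)q(dy|t,x,a)\le\rho V_0(x),\qquad
\max\big\{q(t,x,a),\,e^{2(1+T)|c(t,x,a)|},\,e^{2(1+T)|g(x)|}\big\}\le MV_0(x),\tag{H1}\\
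\int_S V_1^2(y)q(dy|t,x,a)\le\rho_1V_1^2(x),\qquad V_0^2(x)\le M_1V_1(x).\tag{H2}
\end{gather}
They also assume a denumerable state space and a compactness-continuity condition. Their Theorem 4.1 then gives a deterministic Markov optimal policy, and identifies the value function as the only $V_0$-bounded solution of the optimality equation with a $V_1$-bounded derivative.

Versions of this theorem are now available for Borel state spaces, piecewise deterministic dynamics and zero-sum games \cite{GZ19,HLG,ZGX,Go}. As far as we know, they all keep a second drift function and prove uniqueness among $V_0$-bounded functions; see, for instance, Assumptions 3.1, 3.2 and Theorem 4.1 in \cite{ZGX}. For nonnegative costs, \cite{GZ} needs no drift function, but characterizes the value function only as a minimal solution. Uniqueness is what allows one to recognize the value function from the equation and a growth bound, so it is natural to ask how weak that bound can be.

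We answer this question for all growth bounds $F(V)\le V$ that are expressed through a drift function $V$. The main contributions are the following.
\begin{itemize}
\item The series test in the abstract is necessary and sufficient for uniqueness throughout the family of models described by Condition \ref{c:drift} (Theorem \ref{t:main}). No regularity is required of $F$, and no bound is placed on the derivative of a solution. Necessity refers to the family: an individual model may have a larger uniqueness class.
\item Under the hypotheses of \cite{GLZ}, put $V=V_1^2$. The class considered there consists of functions of order $V^{1/4}$. We obtain uniqueness among functions of order $Ve^{-h(\ln V)}$, for nondecreasing $h\ge0$, when $\int_1^\infty h(r)r^{-2}dr=\infty$. Among classes containing the functions of order $V^{1/4}$, this is exact even for homogeneous models and positive solutions. Hypothesis (H2) can be deleted from the existence statement of \cite{GLZ}, but without it a $V_0$-bounded solution need not be unique (Corollary \ref{cor}).
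\item The second term of the series gives still larger classes when the jump intensity grows slowly and the cost is essentially a holding cost. Suppose that the cost rate is at most of order $1+\ln V$ and that $\sigma(v)=(1+\ln v)^\alpha$ with $0<\alpha<1/2$. Then $V\exp(-(\ln V)^b)$ defines a uniqueness class for the family exactly when $b\ge2\alpha$.
\end{itemize}

The uniqueness proof does not use the Feynman--Kac formula. It borrows several ideas from the theory of parabolic equations. The first term of the series comes from a maximum principle, iterated over short time intervals as in Osgood's criterion and T\"acklind's theorem \cite{Ta}; see \cite{HKS,BMP} for related results on graphs. The second term comes from an estimate with a Gaussian weight in time. This is a supremum norm version of the Carleman and convexity estimates used for backward uniqueness \cite{LP,AN}. Our first counterexample passes a solution from one mode to the next in the manner of \cite{Mi}. The second is modelled on the known link between Dynkin's formula and the explosion of a transformed process \cite{Zh}. The existence part is a standard successive approximation argument, whose conclusion is known from \cite{GZ} for nonnegative costs.

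Section 2 describes the model. Section 3 contains the uniqueness theorem and the counterexamples. The optimality result is proved in Section 4, and Section 5 concludes.

\section{Model description}

\textbf{Notation:} Measurable means Borel measurable. We write $I$ for an indicator, $\delta_x$ for a Dirac measure, and a prime for the derivative in time, and we put $1/\infty=0$. For a positive function $W$ on the state space $S$, a function $\varphi$ on $[0,T]\times S$ is $W$-bounded if $\sup_{t,x}|\varphi(t,x)|/W(x)<\infty$. The set of measurable $W$-bounded functions is denoted by $\mathbb B_W$.

The state space $S$ and the action space $A$ are Borel spaces, and $T>0$ is fixed. The sets $A(t,x)$ of admissible actions have a measurable graph $K\subseteq[0,T]\times S\times A$, which admits a measurable selector. The transition rate is
\[
q(dy|t,x,a)=\tilde q(dy|t,x,a)-q(t,x,a)\delta_x(dy),
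\]
where $\tilde q$ is a finite nonnegative kernel on $S$ given $K$, $\tilde q(\{x\}|t,x,a)=0$, and $q(t,x,a):=\tilde q(S|t,x,a)$. The cost rate $c$ on $K$ and the terminal cost $g$ on $S$ are real-valued and measurable. The model is homogeneous if its data do not depend on $t$.

A policy $\pi$ is a sequence of stochastic kernels $\pi_n(da|h_n,s)$ concentrated on $A(s,x_n)$, where $h_n=(t_0,x_0,\dots,t_n,x_n)$ and $t_n<s\le T$. It is deterministic Markov, and is denoted by $f$, if $\pi_n(\cdot|h_n,s)=\delta_{f(s,x_n)}$ for a measurable selector $f$.

Given $\pi$ and $(t,x)$, the Ionescu-Tulcea theorem defines a marked point process $(T_n,X_n)_{n\ge0}$ with $(T_0,X_0)=(t,x)$ as follows. Given the history $h_n$, the law of $(T_{n+1},X_{n+1})$ on $(t_n,T]\times S$ is
\begin{equation}\label{law}
e^{-\int_{t_n}^s\int_Aq(r,x_n,a)\pi_n(da|h_n,r)dr}\int_A\tilde q(dy|s,x_n,a)\pi_n(da|h_n,s)\,ds .
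\end{equation}
With the remaining probability there are no more jumps, and all later jump moments equal $\infty$. The corresponding expectation is $\mathbb E^\pi_{t,x}$. Put $\xi_s=X_n$ for $T_n\le s<T_{n+1}$, and let $\pi(da|s)$ be the action distribution in force at time $s$. Under Condition \ref{c:drift} below there are almost surely finitely many jumps, so we may define
\[
C_s:=\int_t^s\!\int_Ac(r,\xi_r,a)\pi(da|r)dr,\qquad
\mathcal V(\pi,t,x):=\mathbb E^\pi_{t,x}\big[e^{C_T+g(\xi_T)}\big],\qquad
\mathcal V^*(t,x):=\inf_\pi\mathcal V(\pi,t,x).
\]
A policy is optimal if it attains this infimum for all $(t,x)$.

The optimality equation is
\begin{equation}\label{OE}
\varphi'(t,x)+\mathcal H\varphi(t,x)=0,\qquad \varphi(T,x)=e^{g(x)},
\end{equation}
where
\[
\mathcal H\varphi(t,x):=\inf_{a\in A(t,x)}\Big\{c(t,x,a)\varphi(t,x)+\int_S\varphi(t,y)q(dy|t,x,a)\Big\}.
\]
A solution is a measurable function $\varphi$ such that, for each $x$, $\varphi(\cdot,x)$ is absolutely continuous, takes the stated terminal value, and satisfies the differential equation for almost all $t$. Solutions may take either sign.

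\section{Preliminaries}

From now on, $\gamma,\sigma:[1,\infty)\to[1,\infty)$ are continuous nondecreasing functions. They are extended to $v=\infty$ by their limits, and we assume $\gamma(\infty)=\infty$. Furthermore, $F$ is an arbitrary function on $[1,\infty)$ with $0<F(v)\le v$.

\begin{con}\label{c:drift}
There are a measurable function $V:S\to[1,\infty)$, constants $\rho,M>0$, and a real-valued measurable function $c_0(t,x)$, nonincreasing in $t$, such that for all $(t,x,a)\in K$:
\begin{itemize}
\item[(a)] $\int_SV(y)q(dy|t,x,a)\le\rho V(x)$;
\item[(b)] $q(t,x,a)+|c(t,x,a)-c_0(t,x)|\le M\sigma(V(x))$;
\item[(c)] $c(t,x,a)\le M\gamma(V(x))$.
\end{itemize}
\end{con}

If $q$ and $|c|$ are bounded on each set $\{V\le N\}$, then (b) and (c) hold with $c_0=0$ for suitable $\gamma$ and $\sigma$. A nonzero $c_0$, such as a holding cost or a discounted nonnegative holding cost, permits a smaller $\sigma$. Condition \ref{c:drift} implies
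\begin{equation}\label{nu}
q(t,x,a)+|c(t,x,a)|\le\nu(x):=M\sigma(V(x))+|c_0(0,x)|+|c_0(T,x)| .
\end{equation}
In particular, $\mathcal H\varphi(\cdot,x)$ is well defined and bounded for each $x$ and each $\varphi\in\mathbb B_V$.

For fixed $\pi$ and $(t,x)$, and for measurable $\psi\ge0$, put
\[
Y_n(\psi):=\mathbb E^\pi_{t,x}\Big[e^{C_{T_n}}\psi(T_n,X_n)I_{\{T_n\le T\}}+e^{C_T+g(\xi_T)}I_{\{T_n>T\}}\Big],
\]
so that $Y_0(\psi)=\psi(t,x)$. The next lemma collects facts of a familiar kind.

\begin{lem}\label{lem}
Suppose Condition \ref{c:drift} holds, and fix $\pi$ and $(t,x)$.
\begin{itemize}
\item[(a)] There are almost surely finitely many jumps. Hence $Y_n(0)\uparrow\mathcal V(\pi,t,x)$.
\item[(b)] Let $\psi\in\mathbb B_V$ be nonnegative, and let $\chi\ge0$ be measurable and absolutely continuous in time. Suppose that $\chi(T,\cdot)\ge e^g$ and that, for each $y\in S$ and almost all $s$,
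\begin{equation}\label{step}
\chi'(s,y)+(c-q)(s,y,a)\chi(s,y)+\int_S\psi(s,z)\tilde q(dz|s,y,a)\le0\quad\text{for all }a\in A(s,y).
\end{equation}
Then $Y_n(\chi)\ge Y_{n+1}(\psi)$ for all $n$. If $\pi=f$ is deterministic Markov, (\ref{step}) is needed only for $a=f(s,y)$. If the terminal inequality and (\ref{step}) are both reversed, so is the conclusion.
\item[(c)] Suppose that, for some constants $M_0,\kappa_1,\kappa_2\ge0$,
\begin{equation}\label{log}
c\le M_0+\kappa_1\ln V,\qquad g\le M_0+\kappa_2\ln V,\qquad \theta:=\kappa_1T+\kappa_2\le1 .
\end{equation}
Then $\mathcal V(\pi,t,x)\le e^{M_0+(M_0+\rho)T}V^\theta(x)$.
\end{itemize}
\end{lem}

\begin{proof}
Given a history $h_n$ with $t_n\le T$, a bar denotes evaluation at $x_n$ and integration with respect to $\pi_n(da|h_n,s)$.

(a) Put $Z_n=e^{-\rho T_n}V(X_n)I_{\{T_n\le T\}}$. By (\ref{law}) and Condition \ref{c:drift}(a), the conditional expectation of $Z_{n+1}$ given $h_n$ is at most
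\[
Z_n\int_{t_n}^T(\rho+\bar q(s))e^{-\int_{t_n}^s(\rho+\bar q(r))dr}ds\le Z_n .
\]
So $(Z_n)$ is a nonnegative supermartingale. Hence $\sup_nV(X_n)<\infty$ almost surely on the event of infinitely many jumps. On the other hand, for each $N$, the probability that $T_n\le T$ and $V(X_0),\dots,V(X_{n-1})\le N$ is at most $(1-e^{-MT\sigma(N)})^n$, which tends to zero.

(b) Put $D(s)=\exp\int_{t_n}^s(\bar c(r)-\bar q(r))dr$. Average (\ref{step}) over the actions, multiply by $D(s)$, and integrate. This gives
\[
\chi(t_n,x_n)\ge D(T)e^{g(x_n)}+\int_{t_n}^TD(s)\int_A\int_S\psi(s,z)\tilde q(dz|s,x_n,a)\pi_n(da|h_n,s)\,ds .
\]
By (\ref{law}), the right-hand side multiplied by $e^{C_{T_n}}$ is the conditional expectation, given $h_n$, of the random variable defining $Y_{n+1}(\psi)$. On $\{T_n>T\}$, the random variables defining $Y_n(\chi)$ and $Y_{n+1}(\psi)$ coincide. Taking expectations proves the claim. The two variants are proved in the same way.

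(c) Let $\psi(s,y)=e^{M_0+(M_0+\rho)(T-s)}V(y)^{\kappa_2+\kappa_1(T-s)}$. For $p\in[0,1]$, the concavity of $v^p$ gives $\int_SV^p(z)q(dz|s,y,a)\le\rho V^p(y)$. Therefore (b) applies with $\chi=\psi$, and $\psi(t,x)\ge Y_n(\psi)\ge Y_n(0)$. Let $n\to\infty$.
\end{proof}

The second condition involves only $\gamma$, $\sigma$ and $F$. For $k\ge1$, define
\[
\mathcal E_k:=\{v\ge1:F(v)\ge e^{-k}v\},\qquad v_k:=\sup\mathcal E_k\in[1,\infty],
\]
where $\sup\emptyset:=1$. Both $\mathcal E_k$ and $v_k$ are nondecreasing in $k$.

\begin{con}\label{c:series}
\[
\sum_{k=1}^\infty\left(\frac1{\gamma(v_k)}+\frac1{\sqrt k\,\sigma(v_k)}\right)=\infty .
\]
\end{con}

\begin{rem}\label{rem}
(i) Let $\gamma(v)=1+\ln v$ and $\sigma\ge\gamma$. Then Condition \ref{c:series} reduces to
\begin{equation}\label{logtest}
\sum_{k=1}^\infty\frac1{1+\ln v_k}=\infty .
\end{equation}
This sum equals $\int_0^\infty\#\{k:\ln v_k<r\}(1+r)^{-2}dr$. Suppose $F(v)=ve^{-h(\ln v)}$ with $h\ge0$ nondecreasing. Then the counting function differs from $h(r)$ by at most $1$ for almost all $r$, so (\ref{logtest}) is equivalent to $\int_1^\infty h(r)r^{-2}dr=\infty$. Thus the test holds for $F(v)=v^\theta$ with $\theta<1$, and fails for $F(v)=v$. If $h(r)=r/(\ln r)^p$ for large $r$, it holds exactly when $p\le1$.

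(ii) Let $F(v)=v\exp(-(\ln v)^b)$ with $b>0$, so that $\ln v_k=k^{1/b}$. For $\gamma(v)=1+\ln v$ and $\sigma(v)=(1+\ln v)^\alpha$ with $0<\alpha<1/2$, Condition \ref{c:series} holds exactly when $b\ge2\alpha$. For $\gamma(v)=\sqrt{1+\ln v}$ and $\sigma(v)=v$, which are the growth rates assumed in \cite{ZGX}, it holds exactly when $b\ge1/2$.

(iii) If $\sigma$ is bounded, Condition \ref{c:series} holds even for $F(v)=v$.
\end{rem}

\begin{example}\label{ex}
Consider the controlled infinite-server queue of \cite[Example 3.1]{GLZ}, now with batch arrivals. The state space is $\{0,1,\dots\}$. Batches arrive at rate $\lambda>0$, and the batch size $B\ge1$ satisfies $\mathbb Ee^{dB}<\infty$ for some $d>0$. In state $i$, departures occur at rate $ai$, where $a$ is chosen from a compact interval in $[0,\infty)$. The costs are $c(t,i,a)=C_1i+a$ and $g(i)=-C_2i$, with $C_1>0$.

Condition \ref{c:drift} holds with $V(i)=e^{di}$, $\rho=\lambda(\mathbb Ee^{dB}-1)$, $c_0=0$ and $\gamma(v)=\sigma(v)=1+\ln v$. If $C_1T+\max\{-C_2,0\}<d$, then (\ref{log}) holds with $\theta<1$. Theorem \ref{t:main} below and Remark \ref{rem}(i) then show that $\mathcal V^*$ is the only solution of order $\exp(di-i/\ln(i+2))$. In contrast, (H1) and (H2) force $V_1^2(i)\ge{\rm const}\cdot e^{8(1+T)C_1i}$, so they require $\mathbb Ee^{8(1+T)C_1B}<\infty$.
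\end{example}

\begin{thm}\label{t:unique}
Under Conditions \ref{c:drift} and \ref{c:series}, equation (\ref{OE}) has at most one solution in $\mathbb B_{F(V)}$.
\end{thm}

\begin{proof}
Let $\varphi,\psi$ be two such solutions, and choose $C>0$ with $|\varphi-\psi|\le CF(V)$. Put
\[
z(s,x):=\frac{\varphi(T-s,x)-\psi(T-s,x)}{CV(x)},\qquad \|z(s)\|:=\sup_{x\in S}|z(s,x)|,\qquad S_k:=\{x:V(x)\le v_k\}.
\]
By the definition of $v_k$,
\begin{equation}\label{apriori}
z(0,\cdot)=0,\qquad |z|\le1,\qquad |z(s,x)|\le e^{-k}\ \text{ for }x\notin S_k .
\end{equation}
The kernel $\hat q(dy|t,x,a):=V(y)\tilde q(dy|t,x,a)/V(x)$ has total mass at most $q(t,x,a)+\rho$. For a bounded measurable function $\zeta$, write
\[
N_a\zeta(s,x):=(c-q)(T-s,x,a)\zeta(s,x)+\int_S\zeta(s,y)\hat q(dy|T-s,x,a).
\]
A difference of two infima lies between the infimum and the supremum of the differences. Hence, for each $x$ and almost all $s$,
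\begin{equation}\label{two}
\inf_{a\in A(T-s,x)}N_az(s,x)\le z'(s,x)\le\sup_{a\in A(T-s,x)}N_az(s,x).
\end{equation}
Put $\Gamma_k:=M\gamma(v_k)+\rho$ and $R_k:=2M\sigma(v_k)+\rho$. By Condition \ref{c:series}, at least one of the following two cases occurs.

\medskip\noindent\emph{Case 1: $\sum_k1/\gamma(v_k)=\infty$.} Since $\gamma(\infty)=\infty$, all the numbers $v_k,\Gamma_k,R_k$ are finite. We claim that, for $s_0\in[0,T]$,
\begin{equation}\label{claim1}
z(s_0,\cdot)\le e^{-k}\quad\Longrightarrow\quad z(s,\cdot)\le e^{-(k-1)}\ \text{ for }s_0\le s\le\min\{T,s_0+1/\Gamma_k\}.
\end{equation}
For $s\ge s_0$, let
\[
\zeta(s,x):=z(s,x)-e^{-k+\Gamma_k(s-s_0)},\qquad Z(s):=\sup\{\zeta^+(r,x):s_0\le r\le s,\ x\in S\}.
\]
We have $\zeta\le0$ at $s=s_0$ and outside $S_k$. For $x\in S_k$ we have $c-q\le N_a1\le\Gamma_k$, and the mass of $\hat q$ is at most $R_k$. So (\ref{two}) gives
\[
\zeta'(s,x)\le\sup_aN_a\zeta(s,x)\le(\Gamma_k+R_k)Z(s)
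\]
for almost all $s$ at which $\zeta(s,x)>0$. Integrating the derivative of $\zeta^+$, we obtain $Z(s)\le(\Gamma_k+R_k)\int_{s_0}^sZ(r)dr$. The function $Z$ is bounded and nondecreasing, so Gronwall's lemma gives $Z=0$. This proves (\ref{claim1}).

Fix $n$, and choose $J$ with $\sum_{k=n+1}^J1/\Gamma_k\ge T$. Starting from $s_0=0$, apply (\ref{claim1}) on consecutive intervals with $k=J,J-1,\dots$ until time $T$ is reached. This gives $z\le e^{-n}$ on $[0,T]\times S$. Since $n$ is arbitrary, $z\le0$. Exchanging $\varphi$ and $\psi$ gives $z=0$.

\medskip\noindent\emph{Case 2: $\sum_k1/(\sqrt k\,\sigma(v_k))=\infty$.} Now all the $R_k$ are finite. Both inequalities in (\ref{two}), together with Condition \ref{c:drift}(b), yield
\begin{equation}\label{pert}
|z'(s,x)-c_0(T-s,x)z(s,x)|\le R_k\|z(s)\|
\end{equation}
for $x\in S_k$ and almost all $s$. Let $k\ge4$, $0<L\le\sqrt k/(2R_k)$, and $0\le s_0<s_1:=s_0+L\le T$. We claim that
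\begin{equation}\label{claim2}
\|z(s_0)\|\le e^{-k}\quad\Longrightarrow\quad\|z(s)\|\le e^{-k/4}\ \text{ for }s_0\le s\le s_0+L/4 .
\end{equation}
On $[s_0,s_1]$, define
\[
\Phi(s):=k-\frac{k(s_1-s)^2}{L^2},\qquad \zeta(s,x):=e^{-\Phi(s)}z(s,x),\qquad Z:=\sup_{[s_0,s_1]\times S}|\zeta|\le 1 .
\]
The function $\Phi$ increases from $0$ to $k$. By (\ref{apriori}) and the assumption in (\ref{claim2}), we have $|\zeta|\le e^{-k}$ at $s=s_0$, at $s=s_1$, and outside $S_k$.

Fix $x\in S_k$, and put $p(s):=c_0(T-s,x)-\Phi'(s)$. By (\ref{pert}), $|\zeta'-p\zeta|\le R_kZ$ almost everywhere. Since $c_0$ is nonincreasing in time,
\[
p(s)-p(r)\ge\frac{2k}{L^2}(s-r)\qquad\text{for }r\le s .
\]
Fix $s\in[s_0,s_1]$. If $p(s)\le0$, then $\int_r^sp\le-k(s-r)^2/L^2$ for all $r\le s$, and we use the variation of constants formula forwards from $s_0$. If $p(s)>0$, then $-\int_s^rp\le-k(r-s)^2/L^2$ for all $r\ge s$, and we use it backwards from $s_1$. In either case,
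\[
|\zeta(s,x)|\le e^{-k}+R_kZ\int_0^\infty e^{-kr^2/L^2}dr\le e^{-k}+\frac{R_kL}{\sqrt k}Z\le e^{-k}+\frac Z2 .
\]
Thus $Z\le2e^{-k}$, and so $\|z(s)\|\le2\exp(-k(s_1-s)^2/L^2)$. For $s\le s_0+L/4$, this is at most $2e^{-9k/16}\le e^{-k/4}$. This proves (\ref{claim2}).

Fix $\varepsilon\in(0,T)$, and put $L_j:=\min\{\varepsilon,2^j/(2R_{4^j})\}$. The terms $1/(\sqrt k\,\sigma(v_k))$ are nonincreasing, so Cauchy condensation gives $\sum_j2^j/\sigma(v_{4^j})=\infty$. Hence $\sum_jL_j=\infty$. Fix $n\ge1$, and choose $J$ with $\sum_{j=n+1}^JL_j/4\ge T$. Starting from $s_0=0$, apply (\ref{claim2}) on consecutive intervals with $(k,L)=(4^j,L_j)$, $j=J,J-1,\dots$, until time $T-\varepsilon$ is passed. Each step is allowed because $L_j\le\varepsilon$. We obtain $\|z(s)\|\le\exp(-4^n)$ on $[0,T-\varepsilon]$. Let $n\to\infty$ and then $\varepsilon\to0$. By continuity in time, $z=0$ on $[0,T]\times S$.
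\end{proof}

When Condition \ref{c:series} fails, there are nonzero solutions with zero terminal value. The models in the next statement have a single action, which we omit from the notation.

\begin{prop}\label{p:null}
Suppose Condition \ref{c:series} fails, and let $\varepsilon\in(0,1]$. Then there are a denumerable state space $S$, rates $q$ and $c$, and a function $V\ge1$ with the following properties.
\begin{itemize}
\item[(i)] $\sum_yV^\theta(y)q(y|t,x)\le0$ for all $(t,x)$ and all $\theta\in[1/4,1]$.
\item[(ii)] The cost rate depends only on the state, $0\le c\le\varepsilon\gamma(V)$, and $q(t,x)\le\varepsilon\min\{\gamma(V(x)),\sigma(V(x))\}$.
\item[(iii)] In the directed graph of the jumps that have a positive rate at some time, each state has finitely many outgoing edges and is reachable from only finitely many states.
\item[(iv)] There is a function $u\not\equiv0$, absolutely continuous in time, such that $|u|\le F(V)$, $u(T,\cdot)=0$, and
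\begin{equation}\label{lin}
u'(t,x)+c(x)u(t,x)+\sum_yu(t,y)q(y|t,x)=0
\end{equation}
for each $x$ and almost all $t$.
\end{itemize}
If $\sigma\ge\gamma$, the model can be chosen homogeneous and with $u\ge0$.
\end{prop}

\begin{proof}
For large $k$, the set $\mathcal E_k$ is nonempty. For these $k$, choose $w_k\in\mathcal E_k$ with
\[
\gamma(w_k)\ge\min\{\gamma(v_k)/2,k^2\},\qquad\sigma(w_k)\ge\min\{\sigma(v_k)/2,k^2\}.
\]
Passing to running maxima, we may assume that $w_k$ is nondecreasing. Then
\begin{equation}\label{wk}
e^{-k}w_k\le F(w_k),\qquad\sum_k\left(\frac1{\gamma(w_k)}+\frac1{\sqrt k\,\sigma(w_k)}\right)<\infty ,
\end{equation}
and in particular $w_k\to\infty$.

\medskip\noindent\emph{The common form of the models.} The state space consists of active states $x$, with $V(x)\ge16$, and of one absorbing state $x^\circ$ for each active $x$, with $V(x^\circ)=1$ and $c(x^\circ)=0$. For each active $x$ we shall specify a number $\Lambda(x)>0$, an active state $x^*=x^*(t,x)$ with $V(x^*)\ge V(x)$, and a number $\beta=\beta(t,x)\in[0,\Lambda(x)/2]$. The last two will be measurable in $t$. Put
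\[
q(\cdot|t,x):=\beta\frac{V(x)}{V(x^*)}\,\delta_{x^*}+\Big(\Lambda(x)-\beta\frac{V(x)}{V(x^*)}\Big)\delta_{x^\circ}-\Lambda(x)\delta_x .
\]
This is a transition rate with $q(t,x)\le\Lambda(x)$, also when $x^*=x$. Property (i) holds because
\[
\sum_yV^\theta(y)q(y|t,x)\le\beta V^\theta(x)+\Lambda(x)-\Lambda(x)V^\theta(x)\le\Lambda(x)\big(1-V^\theta(x)/2\big)\le0 .
\]
We shall take $u=0$ at the absorbing states and $u=Vz$ at the active ones. Equation (\ref{lin}) then becomes
\begin{equation}\label{zeq}
z'(t,x)+(c(x)-\Lambda(x))z(t,x)+\beta(t,x)z(t,x^*)=0 .
\end{equation}

\noindent\emph{The general case.} For large $j$, put
\[
\omega_j:=w_{4^{j-1}},\qquad r_j:=\frac\varepsilon6\min\{2^{-j}\gamma(\omega_j),\sigma(\omega_j)\}.
\]
Cauchy condensation in (\ref{wk}) gives $\sum_j(4^j/\gamma(\omega_j)+2^j/\sigma(\omega_j))<\infty$. So we can choose $j_0\ge1$ with $\omega_{j_0}\ge16$ and $\sum_{j\ge j_0}(2^j+1)/r_j\le T$. Define
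\[
t_{j_0}:=0,\qquad t_{j+1}:=t_j+\frac{2^j+1}{r_j},\qquad\tau_j(t):=r_j(t-t_j)^+,\qquad m_j(t):=\exp\Big(-\frac{4^j}3-\tau_j(t)^2\Big).
\]
The active states are the triples $x=(j,i,\eta)$ of integers with $j\ge j_0$, $0\le i\le2^j$ and $\eta=\pm1$. With $\chi(r):=(1-|r|)^+$, put
\[
V(x):=\omega_j,\qquad\Lambda(x):=6r_j,\qquad c(x):=(2i+6)r_j,\qquad z(t,x):=\eta\,m_j(t)\,\chi(\tau_j(t)-i).
\]
Property (ii) holds since $2i+6\le6\cdot2^j$. The function $z(\cdot,x)$ is Lipschitz and vanishes on $[t_{j+1},T]$, and $z(0,(j_0,0,1))>0$. By (\ref{wk}),
\[
V(x)|z(t,x)|\le\omega_j\exp(-4^{j-1})\le F(V(x)).
\]

It remains to choose $x^*$ and $\beta$ so that (\ref{zeq}) holds, that is, so that $\beta z(t,x^*)$ equals
\[
d(t,x):=-z'(t,x)-2ir_jz(t,x).
\]
Here we use right derivatives. For $t<t_j$, the function $z(\cdot,x)$ is constant, and it is zero unless $i=0$. Hence $d(t,x)=0$ for $t\notin[t_j,t_{j+1})$, and at these times we take $\beta=0$ and $x^*=x$. For $t\in[t_j,t_{j+1})$, writing $\tau=\tau_j(t)$, we have
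\[
|d(t,x)|=r_jm_j(t)\,\big|2(\tau-i)\chi(\tau-i)-\chi'(\tau-i)\big|\le\tfrac32r_jm_j(t).
\]
We distinguish two situations.
\begin{itemize}
\item If $\tau\le2^j$, take $x^*=(j,\lfloor\tau+1/2\rfloor,\pm1)$. Then $|z(t,x^*)|\ge m_j(t)/2$.
\item If $\tau>2^j$, take $x^*=(j+1,0,\pm1)$. Since $\tau_{j+1}(t)=0$, we have $|z(t,x^*)|=\exp(-4^j/3-4^j)\ge m_j(t)$.
\end{itemize}
In both situations, let the last coordinate of $x^*$ be $+1$ if $d(t,x)\ge0$, and $-1$ otherwise. Then $\beta:=d(t,x)/z(t,x^*)$ lies in $[0,3r_j]=[0,\Lambda(x)/2]$, and (\ref{zeq}) holds. Property (iii) holds because each $j$ carries finitely many states, and a jump between active states increases $j$ by $0$ or $1$.

\medskip\noindent\emph{The case $\sigma\ge\gamma$.} Put $r_k:=\varepsilon\gamma(w_k)/6$, and choose $k_0$ with $w_{k_0}\ge16$ and $\sum_{k\ge k_0}1/r_k<T$. The active states are now the integers $k\ge k_0$, with
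\[
V(k):=w_k,\qquad k^*:=k+1,\qquad\Lambda(k):=6r_k,\qquad c(k):=5r_k,\qquad\beta(t,k):=e\,r_k .
\]
This model is homogeneous, and it satisfies (ii) and (iii). Let $P_k$ be the distribution function of a sum of independent exponential random variables with rates $r_k,r_{k+1},\dots$. Conditioning on the first summand gives $P_k(0)=0$ and $P_k'=r_k(P_{k+1}-P_k)$. Markov's inequality gives $P_{k_0}(T)>0$. Therefore $z(t,k):=e^{-k}P_k(T-t)$ is a nonnegative, nonzero solution of (\ref{zeq}) that vanishes at $T$. Finally, $Vz\le F(V)$ by (\ref{wk}).
\end{proof}

\section{Optimality result}

The existence of an optimal policy relies on the following compactness-continuity condition, which holds in Example \ref{ex}.

\begin{con}\label{c:cc}
For each $(t,x)\in[0,T]\times S$:
\begin{itemize}
\item[(a)] $A(t,x)$ is compact;
\item[(b)] $\tilde q(B|t,x,a)$ is continuous in $a\in A(t,x)$ for each measurable $B\subseteq S$;
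\item[(c)] $c(t,x,a)$ is lower semicontinuous in $a\in A(t,x)$.
\end{itemize}
\end{con}

For denumerable $S$, this follows from the corresponding condition in \cite{GLZ} by Scheff\'e's lemma. The continuity of $\int_SV(y)q(dy|t,x,a)$ in $a$, which is also assumed there, is not needed.

We use the following selection theorem \cite{HPV}. If the sets $A(t,x)$ are compact, and a real-valued measurable function on $K$ is lower semicontinuous in $a$, then its minimum over $A(t,x)$ is attained by a measurable selector. In particular, the minimum is measurable in $(t,x)$.

We can now state the main result, for $\gamma$, $\sigma$ and $F$ as at the beginning of Section 3.

\begin{thm}\label{t:main}
\begin{itemize}
\item[(a)] Suppose Conditions \ref{c:drift} and \ref{c:cc} hold and $\mathcal V^*$ is $V$-bounded, as is the case under (\ref{log}). Then $\mathcal V^*$ solves (\ref{OE}). There is a measurable selector $f$ attaining the infimum in $\mathcal H\mathcal V^*$, and every such $f$ is a deterministic Markov optimal policy.
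\item[(b)] Suppose Conditions \ref{c:drift}, \ref{c:series} and \ref{c:cc} hold and $\mathcal V^*$ is $F(V)$-bounded, as is the case under (\ref{log}) if $\inf_vF(v)/v^\theta>0$. Then $\mathcal V^*$ is the unique solution of (\ref{OE}) in $\mathbb B_{F(V)}$.
\item[(c)] Equation (\ref{OE}) has at most one solution in $\mathbb B_{F(V)}$ for every model and function $V$ satisfying Condition \ref{c:drift} if and only if Condition \ref{c:series} holds. If Condition \ref{c:series} fails, then for every $T>0$ some denumerable model satisfying Conditions \ref{c:drift} and \ref{c:cc} has infinitely many solutions in $\mathbb B_{F(V)}$.
\end{itemize}
\end{thm}

\begin{proof}
The assertions concerning (\ref{log}) follow from Lemma \ref{lem}(c).

(a) Let $\nu$ be as in (\ref{nu}). For nonnegative $\psi\in\mathbb B_V$, put
\[
G\psi(t,x):=\nu(x)\psi(t,x)+\mathcal H\psi(t,x)=\inf_{a\in A(t,x)}\Big\{\big(\nu(x)+(c-q)(t,x,a)\big)\psi(t,x)+\int_S\psi(t,y)\tilde q(dy|t,x,a)\Big\}.
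\]
The expression in braces is nonnegative and nondecreasing in $\psi$. It is also lower semicontinuous in $a$. For the first summand this follows from Condition \ref{c:cc}. The integral is the increasing limit of the integrals of $\min\{\psi,n\}$, which are continuous in $a$. So $G\psi$ is measurable, and the infimum is attained by a measurable selector.

Define $\varphi_0:=0$ and
\begin{equation}\label{iter}
\varphi_{n+1}(t,x):=e^{g(x)-\nu(x)(T-t)}+\int_t^Te^{-\nu(x)(s-t)}G\varphi_n(s,x)\,ds .
\end{equation}
We show by induction that these functions are measurable and that $0\le\varphi_0\le\dots\le\varphi_n\le\mathcal V^*$. Suppose this holds for $n$. Then $\varphi_n\in\mathbb B_V$, so $\varphi_{n+1}$ is finite, measurable and absolutely continuous in time. Moreover $\varphi_{n+1}\ge\varphi_n$, because $G$ is monotone. For $l\le n$, each $x$, almost all $t$ and all $a\in A(t,x)$,
\[
\varphi_{l+1}'=\nu\varphi_{l+1}-G\varphi_l\ge-(c-q)\varphi_{l+1}-\int_S\varphi_l(t,y)\tilde q(dy|t,x,a),
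\]
where we used $\nu+c-q\ge0$ and $\varphi_l\le\varphi_{l+1}$. The reversed form of Lemma \ref{lem}(b) now gives, for every policy $\pi$,
\[
\varphi_{n+1}(t,x)=Y_0(\varphi_{n+1})\le Y_1(\varphi_n)\le\dots\le Y_{n+1}(0)\le\mathcal V(\pi,t,x).
\]
This completes the induction.

Let $\varphi:=\lim_n\varphi_n$. Then $\varphi\le\mathcal V^*$ and $\varphi\in\mathbb B_V$. For a nondecreasing sequence of lower semicontinuous functions on a compact set, the minima converge to the minimum of the limit. Hence $G\varphi_n\uparrow G\varphi$. By monotone convergence, (\ref{iter}) holds with $\varphi$ in place of both $\varphi_n$ and $\varphi_{n+1}$. Differentiating, we see that $\varphi$ solves (\ref{OE}).

Let $f$ be any measurable selector attaining the infimum in $G\varphi$, or equivalently in $\mathcal H\varphi$. Lemma \ref{lem}(b), with $\pi=f$ and $\chi=\psi=\varphi$, gives $\varphi(t,x)\ge Y_n(\varphi)\ge Y_n(0)$. Letting $n\to\infty$, we obtain
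\[
\mathcal V(f,t,x)\le\varphi(t,x)\le\mathcal V^*(t,x).
\]
Thus $\varphi=\mathcal V^*$, and $f$ is optimal.

(b) Since $F(V)\le V$, this follows from (a) and Theorem \ref{t:unique}.

(c) Sufficiency is Theorem \ref{t:unique}. Suppose Condition \ref{c:series} fails, and take the rates of Proposition \ref{p:null}. They satisfy Condition \ref{c:drift} with $c_0=c$ and $M=\rho=1$. Condition \ref{c:cc} is trivial for a single action. We still have to choose the terminal cost.

Enumerate the states as $y_1,y_2,\dots$, and let $U_n$ be the finite set of states from which $y_n$ is reachable, including $y_n$. Let $u_n$ vanish outside $U_n$ and solve the finite linear system (\ref{lin}) on $U_n$, with terminal value $I_{\{y_n\}}$. No jump enters $U_n$ from outside, so $u_n$ satisfies (\ref{lin}) on all of $S$. Choose $g(y_n)\in\mathbb R$ so small that $e^{g(y_n)}|u_n|\le2^{-n}F(V)$, and put
\[
\varphi:=\sum_ne^{g(y_n)}u_n\in\mathbb B_{F(V)}.
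\]
For each $x$, this series converges uniformly in $t$, and equation (\ref{lin}) at $x$ involves finitely many states and bounded coefficients. Passing to the limit in its integrated form shows that $\varphi$ solves (\ref{OE}). With $u$ from Proposition \ref{p:null}(iv), the functions $\varphi+\alpha u$, $\alpha\in\mathbb R$, are distinct solutions in $\mathbb B_{F(V)}$.
\end{proof}

We finish by specializing to the growth hypotheses of \cite{GLZ}. The state space may be Borel, and $V_0,V_1$ are assumed measurable.

\begin{cor}\label{cor}
\begin{itemize}
\item[(a)] Suppose (H1) and Condition \ref{c:cc} hold. Then $\mathcal V^*$ is a $V_0^{1/2}$-bounded solution of (\ref{OE}), and a deterministic Markov optimal policy exists. If $\inf_vF(v)/v^{1/2}>0$ and (\ref{logtest}) holds, then $\mathcal V^*$ is the unique solution in $\mathbb B_{F(V_0)}$. Uniqueness can fail in $\mathbb B_{V_0}$.
\item[(b)] Let $\inf_vF(v)/v^{1/4}>0$. Then $\mathcal V^*$ is the unique solution of (\ref{OE}) in $\mathbb B_{F(V_1^2)}$ for every model satisfying (H1), (H2) and Condition \ref{c:cc} if and only if (\ref{logtest}) holds. If (\ref{logtest}) fails, there is such a model with infinitely many $[1,\infty)$-valued solutions in this class. It can be chosen denumerable and homogeneous, with a single action, $c\ge0$ and $g=0$.
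\end{itemize}
\end{cor}

\begin{proof}
Take $\gamma(v)=1+\ln v$ and $\sigma(v)=v$. Then $\sigma\ge\gamma$, and Condition \ref{c:series} is equivalent to (\ref{logtest}).

Under (H1), Condition \ref{c:drift} holds with $V=V_0$ and $c_0=0$. Also (\ref{log}) holds with $\kappa_1=\kappa_2=1/(2(1+T))$, so that $\theta=1/2$. If (H2) holds as well, then $V_0\le M_1^{1/2}(V_1^2)^{1/4}$. Hence Condition \ref{c:drift} also holds with $V=V_1^2$, and $\mathcal V^*$ is $(V_1^2)^{1/4}$-bounded. The existence and uniqueness assertions now follow from Theorem \ref{t:main}(a,b).

Suppose (\ref{logtest}) fails. Take the homogeneous model of Proposition \ref{p:null} with $\varepsilon=1/(8(1+T))$, and put $g=0$. In this model,
\[
q(t,x)\le1+\ln V(x)\le4V^{1/4}(x),\qquad e^{2(1+T)c(x)}\le(eV(x))^{1/4}.
\]
Together with property (i), this gives (H1) and (H2) with $V_0=V^{1/4}$ and $V_1=V^{1/2}$. By the first part of the proof, $\mathcal V^*$ is a $V^{1/4}$-bounded solution, and clearly $\mathcal V^*\ge1$. Therefore the functions $\mathcal V^*+\alpha u$, $\alpha\ge0$, are distinct $[1,\infty)$-valued solutions in $\mathbb B_{F(V)}=\mathbb B_{F(V_1^2)}$.

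The same model satisfies (H1) with $V_0=V$. Since (\ref{logtest}) fails for $F(v)=v$, this choice of $F$ proves the last assertion of (a).
\end{proof}

Theorem 4.1 of \cite{GLZ} follows from the case $F(v)=v^{1/4}$. Indeed, $\mathbb B_{V_0}\subseteq\mathbb B_{F(V_1^2)}$ for this $F$. The derivative bound stated there follows from the equation, because $\mathcal H\varphi$ is $V_0^2$-bounded for $\varphi\in\mathbb B_{V_0}$ under (H1).

\section{Conclusion}

For finite horizon risk-sensitive CTMDPs satisfying Condition \ref{c:drift}, we determined which growth bounds $F(V)\le V$ make the solution of the optimality equation unique in every model. The answer is a series test with two terms. One reflects the size of the cost rate. The other reflects the jump intensity and the dependence of the cost rate on time and action.

Under the hypotheses of \cite{GLZ}, the test is exact even for homogeneous models and positive solutions. For general $\sigma$, our counterexample has time-dependent transition rates, and the difference of its two solutions takes both signs. We do not know whether the factor $\sqrt k$ remains sharp if only homogeneous models, or only positive solutions, are considered.

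\end{document}
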